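# Multi-Product Dynamic Pricing at Every Level of Price Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller prices a changing set of products, each described by $d$ features, for $T$ customers. Customers follow a multinomial logit model with unknown, feature-dependent price sensitivities. Existing regret guarantees treat the range of the utilities as a constant or deteriorate exponentially with it. We determine the minimax regret, up to logarithmic factors, when this range is allowed to be large. With prices in $[0,1]$ and sensitivities at least $L_0\ge0$, it is

$$d+\sqrt{dT/(1+L_0)}.$$

A polynomial-time policy attains this rate for adversarial features. Its regret bound does not depend on the number of products and is logarithmic in the parameter norm. We also separate heterogeneity from uncertainty. If the sensitivities are known and differ by a factor of at most $\rho$, the minimax regret is $d+\min\{\rho d,\sqrt{dT/(1+L_0)}\}$, again up to logarithms. Thus heterogeneity alone can force square-root regret. Our main tool is a Grünbaum-type inequality for logit choice probabilities.

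## 1 Introduction

A traveler on a booking platform may compare a standard room, for which a few dollars decide the sale, with an unusual house whose demand hardly responds to price. The platform must price both. It must also learn from past bookings how the features of a listing determine its appeal and its price sensitivity.

Javanmard, Nazerzadeh and Shao [11] modeled this problem with a contextual multinomial logit (MNL) demand. They proved that the regret, the revenue lost against a seller who knows the demand, can be of order $\sqrt T$, although related pricing problems admit logarithmic regret. They attributed the difference to price sensitivities that are heterogeneous and unknown.

How the regret depends on these sensitivities has remained unclear. The lower bound of [11] uses one product, so it does not isolate the effect of heterogeneity. The usual upper bounds pay for the smallest curvature $\kappa$ of the log-likelihood. If prices range over $[0,1]$ and sensitivities are at least $L_0$, then $\kappa\le e^{-L_0/2}$. These bounds therefore grow exponentially as customers become more predictable. Yet perfectly predictable customers can be served with logarithmic regret [4, 14].

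We determine this dependence. Once the bound on the parameter norm exceeds a polynomial threshold, the minimax regret is as follows, up to logarithmic factors.

| Price sensitivities | Minimax regret |
|---|---|
| Unknown, with one product or many | $d+\sqrt{dT/(1+L_0)}$ |
| Known, and within a factor $\rho$ of each other | $d+\min\{\rho d,\sqrt{dT/(1+L_0)}\}$ |

The first row interpolates between square-root regret at constant $L_0$ and polylogarithmic dependence on $T$ at $L_0\ge T/d$. The second shows that knowing the sensitivities does not improve the rate when they are sufficiently different. The upper bounds are attained by a policy that we call **C**entroid **M**ulti-product **P**ricing (CMP) and by its greedy variant.

### 1.1 Related Work

Broder and Rusmevichientong [3] traced square-root regret to prices that carry no information about the parameters. For one product with known sensitivity and known log-concave noise, logarithmic regret is possible [10, 18]. Xu and Wang [18] point out that their constants blow up as the noise vanishes. The noiseless problem is solved by different, geometric methods [4, 13, 14].

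Feature-dependent sensitivities were studied in [2] for one product and in [11] for many. (The dimension-free leading term stated in [11] omits the cost of the exploration periods, and we do not use it.) Goyal and Perivier [8] obtain $O(d\sqrt T\log T)$ regret for adversarial features, with a constant involving $1/\kappa$. For one product and bounded utilities, the optimal order is $\sqrt{dT}$ up to logarithms [19, 22].

The closest work on curvature concerns joint assortment and pricing. Erginbas, Courtade and Ramchandran [5] obtain $\tilde O(d\sqrt{KT}/L_0)$ regret for assortments of size $K$ and parameters of constant norm. Zhang et al. [21] move $1/\kappa$ into an additive term. To our knowledge, no earlier square-root bound for the present problem is logarithmic in the parameter norm in all of its terms.

We use several existing ideas. Estimation by a centroid comes from contextual search [14, 17], and the Hellinger analysis of tempered posteriors comes from [20]. Foster et al. [7] achieve logarithmic dependence on the norm in logistic regression by predicting with a mixture of models. Charging regret to Hellinger error follows [6], and one of our two price tests uses inverse-gap weighting [1].

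### 1.2 Contributions and Challenges

The upper bound must overcome three difficulties.

First, a mixture of MNL models is not an MNL model and has no simple optimal prices. We prove that the *centroid* of a log-concave distribution predicts almost as well as a random draw from it, for any number of products. This yields a single parameter estimate whose cumulative squared Hellinger error is free of $\kappa$. There is no conflict with the lower bounds of [9], which concern logistic loss without a correctly specified model.

Second, a very sensitive product, priced to sell almost surely, hides the demand for less sensitive ones. We show that two tests at each of logarithmically many markup levels uncover any revenue hidden in this way.

Third, underpricing is almost invisible to the likelihood, since the seller expects a sale and observes one. We add a linear correction that registers the size of this error and preserves log-concavity.

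## 2 Model

In each period $t=1,\dots,T$, where $T\ge2$:

1. A customer arrives with a finite, nonempty consideration set $\mathcal C_t$. Its products have features $x_i\in[-1,1]^d$, which an adversary may choose based on the past.
2. The seller posts a price $p_i\in[0,1]$ for each $i\in\mathcal C_t$.
3. The seller observes the choice $i_t\in\mathcal C_t\cup\{0\}$, where $0$ means no purchase.

We assume that the first feature equals $1$; such a feature can always be added. For a parameter $\nu=(\theta,\gamma)$, the mean utilities and choice probabilities are

$$u_i(\nu)=\langle x_i,\theta\rangle-\langle x_i,\gamma\rangle p_i,\qquad u_0=0,\qquad q_i^\nu=\frac{e^{u_i(\nu)}}{\sum_{j\in\mathcal C_t\cup\{0\}}e^{u_j(\nu)}}.$$

Choices follow $q=q^{\nu_0}$ for an unknown $\nu_0=(\theta_0,\gamma_0)$. Write $\alpha_i=\langle x_i,\theta_0\rangle$, and call $\beta_i=\langle x_i,\gamma_0\rangle$ the price sensitivity of product $i$.

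**Assumption 2.1.** The seller knows $W\ge1$ and $L_0\ge0$ such that $\|\nu_0\|_2\le W$ and $\beta_i\ge L_0$ for every product that appears.

The value $L_0=0$ is allowed. Define the weights, their total and the expected revenue by

$$y_i(p_i)=e^{\alpha_i-\beta_ip_i},\qquad Z(p)=1+\sum_{i\in\mathcal C_t}y_i(p_i),\qquad R(p)=\frac{\sum_i p_iy_i(p_i)}{Z(p)}.$$

Restoring the time index, the regret is

$$\mathsf{Regret}(T)=\mathbb E\sum_{t=1}^T\Big(\max_pR_t(p)-R_t(p_t)\Big).$$

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line, and $D=d\log(2dWT)$.

## 3 Benchmark policy

Fix a period. For every *level* $r\in[0,1]$,

$$Z(p)\,(R(p)-r)=\sum_i(p_i-r)\,y_i(p_i)-r.\tag{1}$$

With $1/0=\infty$, define

$$m_i(r)=\min\{1-r,\,1/\beta_i\},\qquad g_i(r)=r+m_i(r),\qquad \Phi(r)=\sum_i m_i(r)\,y_i(g_i(r)).$$

Let $Z_r=Z(g(r))$ and $G_r=r-R(g(r))$. Let $V_r$ be the expectation of $(\text{payment}-r)^2$ at the prices $g(r)$. We write $r\mathbf 1$ for the offer that prices every product at $r$. Part (a) below is the benchmark formula of [11], with a price cap.

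**Proposition 3.1.**

(a) $\Phi$ has a unique fixed point $B\in(0,1)$. The optimal revenue is $B$, and $g(B)$ attains it.

(b) $Z_r$ is continuous in $r$, $\Phi'(r)=1-Z_r$, and $Z_r\le Z(r\mathbf 1)\le eZ_r$.

(c) $G_r=(r-\Phi(r))/Z_r$, and

$$r-B\le G_r\le \frac1{Z_r},\qquad V_r\le\frac{r+\Phi(r)}{Z_r}\le G_r+2\max_i m_i(r).$$

## 4 Centroid Multi-Product Pricing (CMP)

Let $K_t$ consist of the $\nu\in K_0=[-W-1,W+1]^{2d}$ such that $\langle x_i,\gamma\rangle\ge L_0$ for every product seen in periods $1,\dots,t$. CMP maintains the probability density

$$\mu_t(\nu)\ \propto\ \mathbb 1_{K_t}(\nu)\prod_{s<t}\big(q^\nu_{i_s}\big)^{1/4}e^{\eta\psi_s(\nu)}.$$

Each factor uses the features and prices of its own period. The universal constant $\eta\in(0,1/4]$ is fixed in Appendix D, and the affine functions $\psi_s$ are defined in (3). The density is therefore log-concave.

Let $\bar\nu_t$ and $\Sigma_t$ be its mean and covariance. The policy uses any $\hat\nu_t\in K_t$ and $\hat\Sigma_t$ satisfying

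$$\|\Sigma_t^{-1/2}(\hat\nu_t-\bar\nu_t)\|_2\le\tfrac1{10},\qquad \Sigma_t\preceq\hat\Sigma_t\preceq4\Sigma_t.\tag{2}$$

A hat marks a quantity computed with $\hat\nu_t$ in place of $\nu_0$. Once the prices are posted, let $s_j$ be the standard deviation of $u_j(\nu)$ under $\mu_t$. Let $\hat s_j\in[s_j,2s_j]$ be its estimate from $\hat\Sigma_t$. The correction is

$$\psi_t(\nu)=\sum_{j\in\mathcal C_t}\frac{\hat q_0\mathbb 1\{i_t=j\}-\hat q_j\mathbb 1\{i_t=0\}}{1+\hat s_j}\,\big(u_j(\nu)-\hat u_j\big).\tag{3}$$

> **Algorithm 1: CMP**
>
> Set $\sigma=\min\{1,\max\{1/L_0,D/T\}\}$ and $\epsilon=\min\{\sigma,\sqrt{\sigma D/T}\}$. In each period $t$:
>
> 1. Observe the features and compute $\hat\nu_t$ and $\hat\Sigma_t$.
> 2. Let $r_0$ be the smallest $r\in[\hat B,1]$ with $\hat Z_r\le1/\epsilon$. If there is none, let $r_0=1$.
> 3. Draw one offer as follows. For each $k\ge1$ with $r_k:=r_0+2^k\epsilon\le1$, give probability $\epsilon/(4\hat G_{r_k})$ to $\hat g(r_k)$ and probability $\epsilon\hat Z_{r_k}/4$ to $r_k\mathbf 1$. Give the remaining probability to $\hat g(r_0)$.
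> 4. Post this offer, observe $i_t$ and form $\psi_t$.

The offer $\hat g(r_k)$ tests whether revenue $r_k$ is attainable. Comparing it with $r_k\mathbf 1$ tests the estimated sensitivities. By Proposition 3.1(c), each of these tests has probability at most $2^{-k}/4$. Hence $\hat g(r_0)$ has probability at least $1/2$. Also, either $r_0=\hat B$ or $\hat Z_{r_0}\ge1/\epsilon$, so

$$0\le r_0-\hat B\le\hat G_{r_0}\le\epsilon.\tag{4}$$

When $\gamma_0$ is known, *greedy CMP* estimates only $\theta$, on the fixed cube $[-W-1,W+1]^d$. It sets $\epsilon=1/T$ and always posts $\hat g(r_0)$.

**Running time.** The set $K_t$ is an explicit polytope that contains a cube of side $1/(3dT)$, and $\log\mu_t$ is $T$-Lipschitz on it in the $\ell_1$ norm (Appendix D). Log-concave sampling [15, 16] therefore achieves (2) with probability $1-T^{-2}$, in time polynomial in $d$, $T$, $\log W$ and the number of products. Sampling failures add at most $1$ to the regret.

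## 5 Regret Analysis for CMP

**Theorem 5.1 (Regret upper bound).** Under Assumption 2.1, CMP satisfies

$$\mathsf{Regret}(T)\le C\log(eT)\left(\sqrt{\frac{DT}{1+L_0}}+D\right).$$

**Theorem 5.2 (Known sensitivities).** Suppose also that $\gamma_0$ is known and that $\beta_i\le\rho\beta_j$ whenever $i$ and $j$ belong to the same consideration set. Then greedy CMP satisfies $\mathsf{Regret}(T)\le C\rho D\log(eT)$.

The price cap only fixes the unit of money. Suppose prices are uncapped, as in [11], with $L_0>0$, $|\alpha_i|\le A$ and $|\mathcal C_t|\le N$. The fixed-point equation gives $L_0B\le Ne^{A-L_0B}$, so all optimal prices are at most $P=(2+A+\log N)/L_0$. After rescaling by $P$, Theorem 5.1 gives regret $\tilde O(\sqrt{dTP/L_0}+dP)$.

We now state the main steps, which are proved in the appendix. Let $H^2(q,q')=\sum_i(\sqrt{q_i}-\sqrt{q'_i})^2$, where the sum includes $i=0$.

**Lemma 5.3 (Centroid inequality).** Let $\mu$ be a log-concave density, and let $\hat\nu$ satisfy the first condition in (2). For every consideration set and every price vector,

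$$H^2(\hat q,q)\le256\;\mathbb E_{\nu\sim\mu}H^2(q^\nu,q).$$

Hellinger distance barely distinguishes a small no-purchase probability from a much smaller one. We therefore supplement it. Put $S=\log(1/q_0)$ and $\Lambda=\log(e/\hat q_0)$, and define

$$\mathcal U=\min\{1,\ \hat q_0S/\Lambda\}\,\mathbb 1\{S\ge6\Lambda\},\qquad \mathcal D=H^2(\hat q,q)+\mathcal U.$$

**Proposition 5.4 (Estimation error).** For any rule that selects prices in $[0,1]$, the estimates of Section 4 satisfy $\mathbb E\sum_{t\le T}\mathcal D_t\le CD$. This also holds for the estimates of greedy CMP.

The next two lemmas convert estimation error into regret in a single period. Let $\ell=\log(e/\epsilon)$.

**Lemma 5.5.** With expectations taken over the offer of CMP,

$$B-\mathbb E R(p)\le C\ell\Big(\epsilon+\frac\sigma\epsilon\,\mathbb E\mathcal D\Big).$$

**Lemma 5.6.** In the setting of Theorem 5.2, the offer of greedy CMP satisfies $B-R(p)\le C(\epsilon+\rho\ell\,\mathcal D)$.

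These upper bounds are tight up to logarithmic factors, which we have not tried to optimize.

**Theorem 5.7 (Regret lower bound).** Let $3\le d\le T$, $L_0\ge0$, $\rho\ge1$ and $W\ge C(1+L_0)(\rho+\sqrt d)$. For every policy, each of the following holds on some instance satisfying Assumption 2.1 with i.i.d. consideration sets.

(a) There is one product per period, and

$$\mathsf{Regret}(T)\ge c\left(d+\frac1{\log(2+L_0)}\sqrt{\frac{dT}{1+L_0}}\right).$$

(b) There are at most two products per period, their sensitivities are within a factor $\rho$, the seller knows $\gamma_0$, and

$$\mathsf{Regret}(T)\ge c\left(d+\min\left\{\rho d,\sqrt{\frac{dT}{1+L_0}}\right\}\right).$$

Finally, no policy attains the bound of Theorem 5.1 for all $L_0$ without being told $L_0$.

**Proposition 5.8.** Let $d=4$, $T\ge C$, $W\ge CT^3$ and $\log T\le U\le\sqrt T$. A policy with regret at most $U$ on all instances with $L_0=T$ has regret at least $cT/U$ on some instance with $L_0=0$.

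### 5.1 Proof Sketch for Theorem 5.7

Part (a) adapts the uninformative-price construction of [3, 11, 19] to high sensitivities.

Part (b) has a different source. Take two products with sensitivities $\lambda$ and $\rho\lambda$, where $\lambda$ is of order $1+L_0$. Raise both utilities by about $1/\rho$. The optimal prices move by $1/(\rho\lambda)$, which changes the weight of the second product by a constant factor. A seller who misses the shift loses about $1/(\rho\lambda)$ per period.

Near-optimal prices leave only a fraction of order $1/\lambda$ of customers without a purchase, and only this fraction reveals the shift. Detecting it takes about $\rho^2\lambda$ periods, so the loss is of order $\rho$. We place $d-2$ independent copies of this problem in one instance.

## A Proof of Main Theorems

### A.1 Proof of Theorems 5.1 and 5.2

Regret is at most $T$, so assume $D\le T$. Then $\sigma\ge D/T$, $\epsilon=\sqrt{\sigma D/T}\ge1/T$ and $\ell\le\log(eT)$. Lemma 5.5 and Proposition 5.4 give

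$$\mathsf{Regret}(T)\le C\ell\,(\epsilon T+\sigma D/\epsilon)\le C\ell\sqrt{\sigma DT}.$$

Theorem 5.1 follows because $\sigma\le2/(1+L_0)+D/T$. Theorem 5.2 follows in the same way from Lemma 5.6 with $\epsilon=1/T$. ∎

### A.2 Proof of Theorem 5.7

Let $\lambda=32(1+L_0)$, $k=d-2$ and $n=\lfloor T/k\rfloor$.

**Reduction to two models.** Consider two one-period models, labeled $+$ and $-$, with at most two products. Suppose that model $-$ is obtained by adding the same pair of numbers to every $(\alpha_i,\beta_i)$. Let $\mathrm{reg}_\pm(p)$ be their regrets. Suppose there are $a>0$ and an integer $1\le n'\le n$ such that, for all $p$,

$$\mathrm{reg}_+(p)+\mathrm{reg}_-(p)\ge\frac a{n'},\qquad \mathrm{KL}(q^+\|q^-)\le C\Big(\frac1{n'}+\frac{\mathrm{reg}_+(p)}a\Big).\tag{5}$$

We claim that some instance has regret at least $cka$, and that the second condition is unnecessary when $n'=1$.

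In each period, draw a type $j\in\{1,\dots,k\}$ uniformly. Give the first product features $(1,0,e_j)$ and the second, if present, features $(1,1,e_j)$. Assign an independent uniform sign to each type. Choose $\nu_0$ so that each type follows the model given by its sign.

A fixed type occurs at least $n$ times with probability at least $1/2$. Condition on such a sequence of types and on the other signs. Let $\mathcal R_\pm$ be the expected regret on the first $n'$ occurrences of this type, under each of its two signs.

If $n'=1$, the price does not depend on the sign, so $\mathcal R_++\mathcal R_-\ge a$. Otherwise, suppose $\mathcal R_+<a$. By the chain rule and (5), the two laws $\mathbb P_\pm$ of the history through these occurrences have divergence at most $2C$. Let $E$ be the event that the sum of $\mathrm{reg}_+$ over these occurrences is at least $a/2$. On $E^c$, the sum of $\mathrm{reg}_-$ is at least $a/2$. The Bretagnolle–Huber inequality [12, Theorem 14.2] states that

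$$\mathbb P_+(E)+\mathbb P_-(E^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P_+\|\mathbb P_-)}.$$

Thus $\mathcal R_++\mathcal R_-\ge ca$ in every case. Summing over types proves the claim.

In all three constructions below, the sensitivities are at least $\lambda$ and $\|\nu_0\|_2\le C\lambda(\rho+\sqrt d)$.

**The term $d$.** Use one product with utility $\lambda(v-p)$, where $v\in\{1/4,3/4\}$. The price $v-1/8$ sells with probability at least $0.98$. A price $p\le3/8$ therefore loses at least $0.2$ when $v=3/4$. A price $p>3/8$ earns at most $e^{-4}$ when $v=1/4$, and so loses at least $0.1$. Taking $n'=1$ gives regret $cd$, with $\gamma_0$ known.

**A formula for the regret.** Suppose the optimal prices $p_i^*=B+1/\beta_i$ are at most $1$. Let $y_i^*=y_i(p_i^*)$ and $z_i=\beta_i(p_i^*-p_i)$. Then $B=\sum_iy_i^*/\beta_i$, and (1) gives

$$\mathrm{reg}(p)=\frac1{Z(p)}\sum_i\frac{y_i^*}{\beta_i}\chi(z_i),\qquad \chi(z):=1-(1-z)e^z\ge c(1+e^z)\min\{1,z^2\}.\tag{6}$$

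The inequality follows from $\chi(0)=0$, $\chi'(z)=ze^z$ and the behavior at $\pm\infty$. We also use the following consequence of Taylor's theorem. Two Bernoulli laws whose log-odds differ by $h$ have divergence $\frac12\tilde q_0\tilde q_1h^2$, where $\tilde q$ has intermediate log-odds.

**Part (a).** We may assume $n\ge\lambda\log^2\lambda$, since otherwise the term $d$ suffices. Define $\delta>0$ by $\delta^4=\lambda/(n\log^2\lambda)$, so that $\delta\log\lambda\le1$.

Both models have weight $y^*=\lambda/2-1$ at price $1/2$. Their sensitivities are $\beta^+=\lambda$ and $\beta^-=\lambda(1+\delta)$. The optimal price is the root of the increasing function $\beta p-1-y(p)$. In model $+$ it equals $1/2$. In model $-$ the function equals $\lambda\delta/2$ at $1/2$ and has derivative at most $C\lambda^2$ on $[1/2-1/\lambda,1/2]$. Its root is therefore at most $1/2-c\delta/\lambda$.

Both optimal weights exceed $1$, so (6) gives $\mathrm{reg}\ge c\min\{1,z^2\}/\lambda$ in each model. Hence $\mathrm{reg}_++\mathrm{reg}_-\ge c\delta^2/\lambda$.

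Now let $z=\lambda(1/2-p)$. The log-odds of model $-$ exceed those of model $+$ by $\delta z$, and

$$\mathrm{reg}_+\ge c\,q_0^+(1+e^z)\min\{1,z^2\}.$$

There are three cases.

- If $z\ge0$, then $\tilde q_0\le q_0^+$ and $z^2\le Ce^z\min\{1,z^2\}$.
- If $-2\log\lambda\le z<0$, then $\tilde q_0\le e^2q_0^+$ and $z^2\le4\log^2\lambda\cdot\min\{1,z^2\}$.
- If $z<-2\log\lambda$, then $\tilde q_1z^2\le e^{z/2}z^2\le C$ and $q_0^+\ge1/2$.

In each case $\mathrm{KL}(q^+\|q^-)\le C\delta^2\log^2\lambda\cdot\mathrm{reg}_+$. Thus (5) holds with $n'=n$ and $a=c\sqrt{n/\lambda}/\log\lambda$, which proves (a).

**Part (b).** We may assume $n\ge\lambda$. Replace $\rho$ by $\min\{\rho,\sqrt{n/\lambda}\}$, and put $\tau=1/\rho$. Both models have $\beta_1=\lambda$ and $\beta_2=\rho\lambda$.

In model $+$, choose $\alpha_1,\alpha_2$ so that $B=1/2$ and $y_1^*=y_2^*=\lambda/(2+2\tau)$. In model $-$, add $\delta$ to both, where

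$$e^\delta=\frac{(1+2\tau/\lambda)(1+\tau)}{e^{-\tau}+\tau/e}.$$

Then $0\le\delta\le3\tau$. Substitution in the fixed-point equation shows that model $-$ has $B=1/2+\tau/\lambda$. All four optimal weights lie in $[c\lambda,C\lambda]$, and all optimal prices are below $1$.

The two optimal prices of product 2 differ by $1/\beta_2$. For every $p$, one of the models therefore has $|z_2|\ge1/2$. In that model, (6) and the bound $e^{z_1}\le C(1+\chi(z_1))$ give

$$\mathrm{reg}(p)\ge\frac c{\rho\lambda}\cdot\frac{\chi(z_1)+\chi(z_2)}{1+e^{z_1}+e^{z_2}}\ge\frac c{\rho\lambda}.$$

Conditional on a purchase, the two models have the same choice law. Hence $\mathrm{KL}(q^+\|q^-)\le q_0^+\delta^2/2$. In model $+$, either $z_1\ge-1$ and $q_0^+\le C/\lambda$, or $z_1<-1$ and $q_0^+\le C\,\mathrm{reg}_+$ by (6). Therefore

$$\mathrm{KL}(q^+\|q^-)\le C\rho^{-2}(1/\lambda+\mathrm{reg}_+).$$

Thus (5) holds with $n'=\lfloor\rho^2\lambda\rfloor$ and $a=c\rho$, which proves (b). ∎

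## B Proof of Proposition 3.1

The function $p\mapsto(p-r)y_i(p)$ has the unique maximizer $g_i(r)$ on $[0,1]$. This maximizer is continuous in $r$, and the envelope theorem gives $\Phi'=1-Z_r<0$. Since $\Phi(0)>0=\Phi(1)$, there is a unique fixed point $B$. Taking $r=B$ in (1) proves (a). The remaining claim in (b) follows from $0\le\beta_im_i(r)\le1$.

Identity (1) gives the formula for $G_r$. Its bounds follow from $R\le B$ and $\Phi\ge0$. Finally,

$$V_r=\frac{r^2+\sum_im_i(r)^2y_i(g_i(r))}{Z_r}\le\frac{r+\Phi(r)}{Z_r}=G_r+\frac{2\Phi(r)}{Z_r},$$

and $\Phi(r)\le Z_r\max_im_i(r)$. ∎

## C Proof of Lemma 5.3

Linear images of log-concave laws are log-concave. A real log-concave variable $X$ with standard deviation $s>0$ has the following properties [16, Section 5].

- **(L1)** $\mathbb P(X\ge\mathbb EX)\ge1/e$. This is Grünbaum's inequality.
- **(L2)** Its density is at most $1/s$.
- **(L3)** $\mathbb P(|X-\mathbb EX|>ts)\le e^{1-t}$ for $t\ge0$.

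By (L1), (L2) and (2), every closed half-space containing $\hat\nu$ has $\mu$-measure at least $1/e-1/10>1/4$.

For probability vectors $q,q'$, let $\mathcal A=\sum_i\sqrt{q_iq_i'}=1-H^2(q,q')/2$. Lagrange's identity and orthogonal projection give

$$\sum_{i<j}\Big(\sqrt{q_i'q_j}-\sqrt{q_j'q_i}\Big)^2=1-\mathcal A^2=\min_{b\in\mathbb R}\|b\sqrt{q'}-\sqrt q\|_2^2,\qquad \tfrac12H^2\le1-\mathcal A^2\le H^2.\tag{7}$$

Let $\mathcal E=\mathbb E_\mu H^2(q^\nu,q)$. Call an alternative $j$ *stable* if $\mu(q_j^\nu\ge q_j/4)\ge7/8$. An unstable $j$ contributes at least $q_j/32$ to $\mathcal E$, so

$$\sum_{j\text{ unstable}}q_j\le32\,\mathcal E.\tag{8}$$

If $\mathcal E\ge1/64$, the lemma follows from $H^2\le2$. Otherwise the stable alternatives have total probability at least $1/2$.

Fix a stable $j$ and any $i$, and define

$$F_{ij}(\nu)=\Big(\sqrt{q_j}\,e^{(u_i(\nu)-u_j(\nu))/2}-\sqrt{q_i}\Big)^2.$$

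As a function of the affine form $u_i-u_j$, this decreases and then increases. Hence $F_{ij}(\nu)\ge F_{ij}(\hat\nu)$ on some closed half-space containing $\hat\nu$. The part of this half-space where $q_j^\nu\ge q_j/4$ has measure at least $1/8$. Therefore

$$\mathbb E_\mu\Big(\sqrt{q_i^\nu q_j}-\sqrt{q_j^\nu q_i}\Big)^2=\mathbb E_\mu\big[q_j^\nu F_{ij}(\nu)\big]\ge\frac{q_j}{32}F_{ij}(\hat\nu).$$

The sum $\sum_iF_{ij}(\hat\nu)$ equals $\|b\sqrt{\hat q}-\sqrt q\|_2^2$ with $b=\sqrt{q_j/\hat q_j}$. By (7), it is at least $H^2(\hat q,q)/2$. Now sum the last display over all $i$ and all stable $j$. The left side is at most $2\mathcal E$ by (7), and the right side is at least $H^2(\hat q,q)/128$. ∎

## D Proof of Proposition 5.4

In Steps 1–3, fix a period and condition on everything that precedes the choice $i_t$. Write $\mathbb E_i$ for the expectation over that choice, and keep the notation $\mathcal E$. Put

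$$\omega_j=\frac1{1+\hat s_j},\qquad \tau_j=\min\{1,s_j\},\qquad \Delta_j=u_j(\nu_0)-\hat u_j.$$

Note that $\omega_js_j\le\tau_j$. Since $\hat q_jq_0=\hat q_0q_je^{-\Delta_j}$,

$$J:=\mathbb E_i\psi_t(\nu_0)=\hat q_0\sum_{j\in\mathcal C_t}\omega_jq_j\Delta_j(1-e^{-\Delta_j}).\tag{9}$$

Every term of this sum is nonnegative.

**Step 1: $\mathcal D\le C(\mathcal E+J)$.** By Lemma 5.3, it suffices to bound $\mathcal U$ when $S\ge6\Lambda$ and $\mathcal E\le10^{-3}$. The alternatives with $\hat q_j>4q_j$ have total $q$-probability at most $H^2(\hat q,q)\le256\mathcal E$. Also $q_0\le e^{-6}$. By (8), the stable products with $\hat q_j\le4q_j$ thus have total probability at least $1/2$. For each such product,

$$\Delta_j=\log(q_j/\hat q_j)+S-\Lambda+1\ge S/2,\qquad \hat u_j=\log\hat q_j+\Lambda-1\le\log(q_j/4)+3\Lambda.$$

With $\mu$-probability at least $7/8$, we have $u_j(\nu)\ge\log q_j^\nu\ge\log(q_j/4)$. With probability at least $1/4$, we have $u_j(\nu)\le\hat u_j$. Hence $u_j(\nu)$ lies in an interval of length $3\Lambda$ with probability at least $1/8$. By (L2), $s_j\le24\Lambda$, so $\omega_j\ge1/(49\Lambda)$. Now (9) gives $J\ge c\,\hat q_0S/\Lambda\ge c\,\mathcal U$.

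**Step 2: $M:=\sum_{j\in\mathcal C_t}(\hat q_0q_j+\hat q_jq_0)\tau_j^2\le C\mathcal E$.** The inequality $\hat q_j\le2q_j+2(\sqrt{\hat q_j}-\sqrt{q_j})^2$, used also for $j=0$, gives

$$M\le4\sum_jq_0q_j\tau_j^2+2H^2(\hat q,q).$$

Next, $u_j(\nu)-u_j(\nu_0)=\log(q_j^\nu/q_j)-\log(q_0^\nu/q_0)$, and $\min\{1,z^2\}\le C(e^{z/2}-1)^2$ for all real $z$. It follows that

$$\sum_jq_0q_j\min\{1,(u_j(\nu)-u_j(\nu_0))^2\}\le CH^2(q^\nu,q).$$

By (L2), $|u_j(\nu)-u_j(\nu_0)|\ge s_j/4$ with probability at least $1/2$. The minimum therefore has expectation at least $\tau_j^2/32$. Together with Lemma 5.3, this proves the claim.

**Step 3: the total weight decreases.** Let $w_t(\nu)=(q_{i_t}^\nu/q_{i_t})^{1/4}e^{\eta\psi_t(\nu)}$. By Cauchy–Schwarz and Jensen's inequality,

$$\mathbb E_i\log\mathbb E_\mu w_t\le\tfrac12\log(1-\mathcal E/2)+\tfrac12\mathbb E_i\log\mathbb E_\mu e^{2\eta\psi_t}.$$

The standard deviation of $\psi_t$ under $\mu$ is at most $\hat q_0\tau_j$ if $i_t=j\ne0$, and at most $\sum_j\hat q_j\tau_j$ if $i_t=0$. It is thus at most $1$, and $\mathbb E_i\mathrm{Var}_\mu\psi_t\le M$. Since $2\eta\le1/2$, property (L3) yields

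$$\log\mathbb E_\mu e^{2\eta\psi_t}\le2\eta\,\mathbb E_\mu\psi_t+C\eta^2\,\mathrm{Var}_\mu\psi_t.$$

By (2), Cauchy–Schwarz and (7),

$$|\mathbb E_i\mathbb E_\mu\psi_t|\le\sum_j\tau_j|\hat q_0q_j-\hat q_jq_0|\le\sqrt{2M}\,H(\hat q,q)\le C\mathcal E.$$

Hence $\mathbb E_i\log\mathbb E_\mu w_t\le-\mathcal E/4+C\eta\mathcal E$. Fix $\eta$ small enough that this is at most $-\mathcal E/8$.

**Step 4: summation.** Let $\Omega_t=\int_{K_t}\prod_{s\le t}w_s$. Since $K_t\subseteq K_{t-1}$, we have $\Omega_t\le\Omega_{t-1}\mathbb E_{\mu_t}w_t$. Thus

$$\mathbb E\log\Omega_T\le2d\log(2W+2)-\tfrac18\,\mathbb E\sum_t\mathcal E_t.$$

Put $\delta=1/(3dT)$. Let $Q$ be the cube obtained from $\nu_0$ by increasing the first coordinate of $\gamma_0$ by an amount in $[d\delta,(d+1)\delta]$, and every other coordinate by an amount in $[0,\delta]$. The first feature equals $1$, so no sensitivity decreases and $Q\subseteq K_T$.

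Every point of $Q$ is within $\ell_1$ distance $1/T$ of $\nu_0$. In this norm, $\log q_i^\nu$ is $2$-Lipschitz and $\psi_t$ is $1$-Lipschitz, so $\log w_t$ is $1$-Lipschitz. Therefore

$$\log\Omega_T\ge2d\log\delta+\eta\sum_t\psi_t(\nu_0)-1.$$

The two bounds give $\mathbb E\sum_t(\mathcal E_t/8+\eta J_t)\le CD$, and Step 1 completes the proof.

When $\gamma_0$ is known, the utilities are affine in $\theta$. The same proof applies with $Q=\theta_0+[0,\delta]^d$. ∎

## E Proof of Lemma 5.5

We have $\epsilon\le\sigma$. Moreover, either $\sigma=1$ or all $\beta_i$ and $\hat\beta_i$ are at least $1/\sigma$. In both cases $m_i(r),\hat m_i(r)\le\sigma$.

Fix an offer $p$ and a level $r$. Put $p_0=0$, $\hat V=\sum_i\hat q_i(p_i-r)^2$ and $H=H(\hat q,q)$. Write $q_i-\hat q_i=2\sqrt{\hat q_i}\,h_i+h_i^2$, where $h_i=\sqrt{q_i}-\sqrt{\hat q_i}$. Cauchy–Schwarz gives

$$|R(p)-\hat R(p)|\le2\sqrt{\hat V}H+H^2.\tag{10}$$

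Keeping only the pairs $(0,i)$ in (7) gives

$$E(p):=\sum_{i\in\mathcal C_t}\Big(\sqrt{y_i(p_i)}-\sqrt{\hat y_i(p_i)}\Big)^2\le Z(p)\hat Z(p)H^2.\tag{11}$$

Let $I=(\sigma/\epsilon)\,\mathbb E\mathcal D$.

**Step 1: the policy nearly earns $\hat B$.** Let $r$ be the level of the random offer, and let $\Gamma=r-\hat R(p)$. For the offer $\hat g(r)$, we have $\Gamma=\hat G_r$. For the offer $r\mathbf 1$, we have $\hat V\le\Gamma=r/\hat Z(r\mathbf 1)\le1/\hat Z_r$. In both cases $\hat V\le\Gamma+2\sigma$.

Each test contributes at most $\epsilon/4$ to $\mathbb E\Gamma$. By (4), $\mathbb E\Gamma\le\epsilon+\frac\epsilon2\log_2(1/\epsilon)\le\epsilon\ell$. Now use $\hat B\le r$, inequality (10), and $2\sqrt{\hat V}H\le(\epsilon/\sigma)\hat V+(\sigma/\epsilon)H^2$ to obtain

$$\hat B-\mathbb ER(p)\le4\epsilon\ell+2I.$$

Put $\Delta=B-r_0$, so that $B-\hat B\le\Delta+\epsilon$. It remains to prove that $\Delta\le C\ell I$ whenever $\Delta>2\epsilon$.

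**Step 2: two offers control the loss from incorrect sensitivities.** We claim that for every $r<1$,

$$\Phi(r)-\sum_i\hat m_i(r)\,y_i(\hat g_i(r))\le C\sigma\big(E(\hat g(r))+E(r\mathbf 1)\big).\tag{12}$$

Consider one product and drop its index. Let $a=\beta\hat m$ and $\hat a=\hat\beta\hat m\in[0,1]$. Its contribution to the left side is $y(r)f$, where $f=me^{-\beta m}-\hat me^{-a}$. There are three cases.

- If $|a-\hat a|\ge1/2$, we use $f\le m\le\sigma$.
- If $\hat m=1-r$ and $a\le1$, then $m=\hat m$ and $f=0$.
- Otherwise $\hat a=1$ or $a>1$, so $|a-1|\le|a-\hat a|<1/2$. Since $me^{-\beta m}\le1/(e\beta)$, we get $f\le\hat m(e^{-1}-ae^{-a})/a\le C\sigma(a-\hat a)^2$.

In every case,

$$f\le C\sigma\min\{1,(a-\hat a)^2\}\le C\sigma(e^{-a/2}-e^{-\hat a/2})^2.$$

Furthermore,

$$\sqrt{y(r)}\,(e^{-a/2}-e^{-\hat a/2})=\Big(\sqrt{y(r+\hat m)}-\sqrt{\hat y(r+\hat m)}\Big)-e^{-\hat a/2}\Big(\sqrt{y(r)}-\sqrt{\hat y(r)}\Big).$$

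Squaring and summing over products proves (12).

**Step 3: $I\ge c\min\{\Delta,\sigma\}$.** Take the largest $k\ge1$ with $2^k\epsilon\le\Delta$, and let $r=r_k$. Then $r\le B<1$ and $\hat G_r\ge2^k\epsilon>\Delta/2$. Use the subscript $1$ for the offer $\hat g(r)$ and the subscript $2$ for $r\mathbf 1$. Let $\xi=\hat Z_r(H_1^2+H_2^2)$. Both offers have probability at least $\epsilon\hat Z_r/4$, so $I\ge\sigma\xi/4$. We may therefore assume $\xi\le1/12$.

For $b=1,2$, the no-purchase term of $H_b^2$ gives

$$\Big(\sqrt{\hat Z_b/Z_b}-1\Big)^2\le\hat Z_bH_b^2\le e\xi<\tfrac14.$$

So $Z_1,Z_2,\hat Z_1,\hat Z_2$ are within constant factors of each other. Also $\Phi(r)\ge r$, because $r\le B$. Combining (1), (11) and (12) yields

$$R(\hat g(r))\ge r-C_1\sigma\xi$$

for a universal constant $C_1$.

If $C_1\sigma\xi\ge\hat G_r/2$, then $I\ge c\Delta$. Otherwise $R(\hat g(r))-\hat R(\hat g(r))\ge\hat G_r/2$. Inequality (10), with $\hat V\le\hat G_r+2\sigma$, then gives $H_1^2\ge c\,\hat G_r^2/(\hat G_r+\sigma)$. Consequently

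$$I\ge\frac{\sigma H_1^2}{4\hat G_r}\ge c\min\{\hat G_r,\sigma\}\ge c\min\{\Delta,\sigma\}.$$

This proves $\Delta\le C\ell I$ when $\Delta\le6\sigma\ell$.

**Step 4: severe underpricing.** Suppose $\Delta>6\sigma\ell$. Then $\sigma<1$, so all $\beta_i\ge1/\sigma$. Consider the offer $\hat g(r_0)$. Since $r_0<1$, it has $\hat q_0\ge\epsilon$ and $\Lambda\le\ell$. Each of its prices is at least $\Delta-\sigma$ below the corresponding optimal price. The optimal weights sum to at least $\Phi(B)/\sigma=B/\sigma>6$. Hence

$$Z(\hat g(r_0))\ge6e^{\Delta/\sigma-1},\qquad\text{so}\qquad S\ge\Delta/\sigma\ge6\Lambda.$$

It follows that $\mathcal U\ge\min\{1,\epsilon\Delta/(\sigma\ell)\}=\epsilon\Delta/(\sigma\ell)$. This offer has probability at least $1/2$, so $\Delta\le2\ell I$. ∎

## F Proof of Lemma 5.6

The sensitivities are known, so $\hat g=g$. Write $r=r_0$, $G=G_r$ and $Z=Z_r$. The regret is $B-r+G$. If $r=1$, it is at most $q_0\le2\hat q_0+2H^2\le2\epsilon+2H^2$.

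Assume $r<1$, so that $\Lambda\le\ell$. Let $\underline m$ and $\overline m$ be the smallest and largest of the $m_i(r)$. Then $\overline m\le\rho\underline m$ and $\beta_i\le1/\underline m$.

**Case 1: $G\ge-\underline m/2$.** We have $Z_x\ge Ze^{-(x-r)/\underline m}$ for $x\ge r$, and the reverse inequality for $x\le r$. By Proposition 3.1,

$$-GZ=\int_r^BZ_x\,dx\ge Z\underline m\big(1-e^{-(B-r)/\underline m}\big).$$

The regret is therefore at most

$$G-\underline m\log(1+G/\underline m)\le\min\{|G|,\ G^2/\underline m\}.$$

By (4) and (10), with $\hat V\le\epsilon+2\overline m$, we have $|G|\le2\epsilon+2H^2+3\sqrt{\overline m}H$. So either $|G|\le4\epsilon+4H^2$ or $G^2/\underline m\le36\rho H^2$, as required.

**Case 2: $G<-\underline m/2$.** Now $B>r$, and the regret is at most $B-r$. Let $\zeta=|G|Z/r$, so that $\Phi(r)=r(1+\zeta)$. On $[r,1]$ we have $\Phi'\le-\Phi/\overline m$, which gives

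$$B-r\le\overline m\log(\Phi(r)/B)\le\overline m\,\zeta.$$

Since $\Phi(r)\le\overline mZ$, the middle expression is at most $\overline mS$ if $B\ge\overline m$. If $B<\overline m$, then $B-r\le\overline m$. Thus

$$B-r\le\rho\,\underline m\min\{\zeta,\max\{1,S\}\}.$$

Also $\hat\Phi(r)\le r\le1$, so $\hat Z_r\le1+1/\underline m$ and $\underline m\le2\hat q_0$.

If $S\ge6\Lambda$, the regret is at most $\min\{1,2\rho\hat q_0S\}\le2\rho\ell\,\mathcal U$.

If $S<6\Lambda$, it suffices to show that $\underline m\min\{1,\zeta\}\le CH^2$. This is immediate when $H^2\ge\hat q_0/4$. Otherwise $Z\le4\hat Z_r$, and $\hat V\le2r/\hat Z_r\le8|G|/\zeta$. Since $G<0\le\hat G_r$, inequality (10) gives

$$|G|\le2\sqrt{8|G|/\zeta}\,H+H^2.$$

Hence $H^2\ge c|G|\min\{1,\zeta\}\ge c\,\underline m\min\{1,\zeta\}$. ∎

## G Proof of Proposition 5.8

Let $k=\lceil C_2U\rceil$ for a large universal constant $C_2$, and cycle through the types $j=1,\dots,k$. Product 1 has features $(1,0,0,0)$ and utility $T(1/2-p_1)$. At type $j$, product 2 has features $(1,1,s,s^2)$ with $s=j/k$.

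In the null instance, product 2 has $\alpha=-T$ and $\beta=T$. In instance $j$, it has $\beta=0$ and $\alpha=\log9-2Tk^2(s-j/k)^2$. Its weight is then $9$ at type $j$ and at most $e^{-T}$ at the other types. All these parameters have norm at most $CT^3$.

Consider an auxiliary run in which customers ignore product 2. Couple it to every instance by using the same Gumbel utility shocks and the same policy randomization. An instance then agrees with the auxiliary run until product 2 is first bought.

Let $X_j$ be the expected number of periods of type $j$ without a purchase in the auxiliary run. Its expected revenue in one period is at most $(1-q_0)/2+1/T$, because $ze^{-Tz}\le1/T$. The null instance departs from this run with probability at most $Te^{-T}$. Its benchmark earns at least $T/2-2\log T$, as can be seen by pricing both products at $1/2-(\log T)/T$. The assumed regret bound therefore gives $\sum_jX_j\le CU$. For large $C_2$, some $j$ has $X_j\le1/100$.

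Instance $j$ departs from the auxiliary run with probability at most $9X_j+Te^{-T}\le1/10$. On its $n_j\ge\lfloor T/k\rfloor$ periods of type $j$, the policy thus earns at most $0.6\,n_j+1$ in expectation. Pricing both products at $1$ earns at least $0.9\,n_j$. The regret is at least $0.3\,n_j-1\ge cT/U$. ∎
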